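# Additive Approximation of Tropical Constraint Satisfaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tropical valued constraint satisfaction problem (TVCSP) is a minimax problem whose polymorphisms carry a numerical grade. On finite domains, grade zero is known to determine the complexity of exact optimisation. We ask what the positive grades determine, and show that they govern additive approximation. Let $\mathrm{sig}$ be the least non-negative grade of a Siggers operation for a finite language of arity at most $k$ on a finite domain. Up to constants depending only on the domain size, additive error $\mathrm{sig}\cdot\log k$ is attainable in polynomial time, and additive error below $\mathrm{sig}$ is NP-hard. The factor $\log k$ is optimal unless P = NP. The algorithm rests on a quantitative extension of the Bulatov–Zhuk theorem: a satisfiable instance with *arbitrary* $k$-ary constraints can be solved in polynomial time once each constraint is relaxed by $O(\log k)$ rounds of an idempotent Siggers operation.

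## 1 Introduction

### 1.1 Background

The *tropical valued CSP* asks for an assignment of values to variables that minimises the largest of a family of local costs. Fujii, Iwamasa and Kimura [FIK21] obtained it by transferring the constraint satisfaction problem (CSP) to a quantaloid built on the extended reals $\overline{\mathbb R}$. In $\overline{\mathbb R}$ one sets $\infty+(-\infty)=\infty$, and subtraction is determined by $\gamma-\beta\le\alpha\iff\gamma\le\alpha+\beta$.

A **language** $\mathcal D$ is a finite set of functions $\rho\colon D^j\to\mathbb Q\cup\{\pm\infty\}$ of positive arities on a finite set $D$. An **instance** $I$ of $\mathrm{TVCSP}(\mathcal D)$ has a finite set $V$ of variables and finitely many **constraints** $(\mathbf x,a,\rho)$. Here $\rho\in\mathcal D$, $\mathbf x$ is a tuple of variables of the right length, and $a\in\mathbb Q\cup\{-\infty\}$. (In [FIK21] the pairs $(\mathbf x,a)$ are collected into a valued relation on $V$.) The cost of $s\colon V\to D$ and the optimal value are
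$$
\mathcal S(I)(s)=\sup_{(\mathbf x,a,\rho)}\big(\rho(s(\mathbf x))-a\big),\qquad \mathcal O(I)=\min_s\mathcal S(I)(s).
$$

A pair $(f,\alpha)$, with $f\colon D^m\to D$ and $\alpha\in\overline{\mathbb R}$, is an **$\overline{\mathbb R}$-valued polymorphism** of $\mathcal D$ if
$$
\rho\big(f(x_1,\dots,x_m)\big)\le\alpha+\max_j\rho(x_j)
$$
for all $\rho\in\mathcal D$ and all tuples $x_j$, where $f$ acts coordinatewise. We call the least such $\alpha\in[0,\infty]$ the **defect** $\delta(f)$. An operation is **Siggers** if it satisfies $f(y,x,y,z)=f(x,y,z,x)$, and we define the **Siggers defect** of $\mathcal D$ by
$$
\mathrm{sig}(\mathcal D)=\min\{\,\delta(f)\mid f\text{ is a Siggers operation on }D\,\}.
$$

By [FIK21, Theorem 5.4], which builds on the CSP dichotomy [Bul17, Zhu20], $\mathrm{TVCSP}(\mathcal D)$ is in P if $\mathrm{sig}(\mathcal D)=0$ and is NP-hard otherwise. This criterion does not distinguish between positive defects, and so it leaves a question: *what does the value of the Siggers defect measure?*

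Let $\varepsilon\ge0$ be real. We say that $\mathrm{TVCSP}(\mathcal D)$ is **approximable within $\varepsilon$** if a polynomial-time algorithm finds $s$ with $\mathcal S(I)(s)\le\mathcal O(I)+\varepsilon$. It is **NP-hard within $\varepsilon$** if it is NP-hard to distinguish $\mathcal O(I)\le0$ from $\mathcal O(I)>\varepsilon$.

**Example 1.1.** On a three-element set, let $\rho(x,y)$ be $1$ if $x=y$ and $0$ otherwise. Then $\mathrm{sig}(\{\rho\})=1$. Every assignment is within $1$ of the optimum, and any smaller error would decide 3-colourability. ∎

**Example 1.2.** View a relation as the function with value $0$ on it and $\infty$ elsewhere. For $k\ge3$, let $\mathcal H_k$ be the language on $\{0,1\}$ consisting of $\{0\}$, $\{1\}$, the graph of $\wedge$, and the $k$-ary function
$$
\rho(x)=\big\lceil\log\max(1,\text{number of zeros in }x)\big\rceil .
$$
(Logarithms are to base 2.) The 4-ary conjunction is Siggers and has defect at most $2$. Nevertheless, we shall see that the problem is NP-hard within every $\varepsilon<\log k$. ∎

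### 1.2 Our results

Up to constants, these two examples are the extreme cases.

**Theorem 1.3.** *For each $d\ge2$ there are constants $c,C>0$ with the following property. Let $k\ge2$, and let $\mathcal D$ be a language of arity at most $k$ on a $d$-element set.*

1. *If $\mathrm{sig}(\mathcal D)<\infty$, then $\mathrm{TVCSP}(\mathcal D)$ is approximable within $C\,\mathrm{sig}(\mathcal D)\log k$.*
2. *$\mathrm{TVCSP}(\mathcal D)$ is NP-hard within every $\varepsilon$ with $0\le\varepsilon<c\,\mathrm{sig}(\mathcal D)$.*

The constants do not depend on the number of functions in $\mathcal D$ or on their values. Running times are polynomial for each fixed language. In particular, if P ≠ NP, some constant additive error is attainable precisely when the clone of operations of finite defect contains a Siggers operation. This gives a computational meaning to the clone singled out in [FIK21, Remark 5.5].

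The main work lies in clause 1, which we derive from a statement about ordinary CSPs. Recall that $g$ is **idempotent** if $g(x,\dots,x)=x$.

**Theorem 1.4.** *For each $d\ge2$ there is a constant $K$ with the following property. Fix $k\ge2$ and an idempotent Siggers operation $g$ on a set $D$ with $|D|\le d$. There is a polynomial-time algorithm whose input is a CSP instance on $D$ with arbitrary constraint relations of arity at most $k$, and which does one of the following:*

- *it correctly reports that the instance has no solution; or*
- *it returns an assignment $s$ such that, for every constraint $(\mathbf x,R)$, the tuple $s(\mathbf x)$ is the value of a $g$-term of depth at most $K\log k$ at tuples of $R$.*

When $g$ preserves the constraint relations, this is the tractability theorem of Bulatov and Zhuk, whose algorithm we use as a subroutine. In general one could close each relation under $g$ and solve the resulting instance. However, the closure may require depth exponential in $k$. Indeed, a language of bounded Siggers defect can be exponentially far from every language of Siggers defect zero (Proposition 6.5). Our algorithm therefore selects a special solution of the closed instance, and we prove that this solution has logarithmic depth over every constraint.

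**Related work.** Exact classifications related to that of [FIK21] appear in [HMV17]. For objectives that are *sums*, approximation has been studied through approximate polymorphisms [BR15] and valued promise CSPs [BBKVZ24]. Those notions average over a distribution of operations, whereas the defect controls the worst constraint. Theorem 1.4 gives a family of tractable promise CSPs in the sense of [BBKO21], and our hardness results apply known criteria from that theory. Recent uniform CSP algorithms, such as [Bod26], still assume that the constraints are preserved exactly. Heights of terms are studied in [AMO18], in particular for primal and supernilpotent algebras. We know of no earlier result relating positive defects to approximability of the TVCSP.

Several ingredients of the proof are borrowed. Descending through absorbing subalgebras and congruence classes is the method of Barto and Kozik [BK14] and Zhuk [Zhu20, Zhu21], and Section 4.1 uses a variant of the Helly property of stable subalgebras [Bra22]. We also use the interpolation idea of Baker and Pixley [BP75], Opršal's strong cube terms [Opr16], and the construction of Mal'cev polynomials on minimal ranges from tame congruence theory [HM88].

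**Outline.** Section 2 collects facts about Taylor algebras. Section 3 introduces a closure operator under which every term can be shortened to logarithmic depth. Section 4 removes this closure for special tuples, and Section 5 finds such tuples algorithmically. Section 6 returns to the TVCSP.

## 2 Taylor algebras

In this section we review the algebra that we need; see [BK17] for background. All algebras are finite, nonempty and idempotent.

An algebra is **Taylor** if its term operations satisfy a finite system of identities that projections on a two-element set cannot satisfy. An operation of arity at least 2 is **cyclic** if it is invariant under cyclic shifts of its arguments. A ternary operation is **Mal'cev** if $t(x,y,y)=t(y,y,x)=x$. An algebra is **abelian** if $t(a,c)=t(a,c')$ implies $t(a',c)=t(a',c')$ for all terms $t$ and tuples $a,a',c,c'$.

A subalgebra $B\le A$ **absorbs** $A$ if some term takes a value in $B$ whenever at most one argument is outside $B$. An algebra is **absorption-free** if no proper subalgebra absorbs it. We use the following elementary facts freely:

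- Absorption is transitive, and it passes to images and nonempty preimages under homomorphisms.
- Finitely many absorptions have a common witnessing term.
- Quotients and finite products of absorption-free algebras are absorption-free.

A subalgebra of a product is **subdirect** if it projects onto each factor. A subdirect binary relation is **linked** if it is connected as a bipartite graph.

**Theorem 2.1.**

1. [Sig10, KMM14, BK12] *An algebra $A$ is Taylor if and only if it has a Siggers term operation, if and only if it has a cyclic term operation of every prime arity greater than $|A|$.*
2. [BK12] *If $B$ and $C$ are absorption-free and $B\times C$ is Taylor, then the only linked subdirect subalgebra of $B\times C$ is $B\times C$.*
3. [HM88, BKS15] *An abelian Taylor algebra carries an abelian group structure in which every basic operation has the form $\sum_i\alpha_ix_i$, the $\alpha_i$ being endomorphisms.*

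Fix $d\ge2$, and let $n$ be the least prime with $n\equiv1\pmod{d!}$. Until Section 5, **every algebra has a single basic operation $w$, which is cyclic of arity $n$**. The word "bounded" and the notation $O(\cdot)$ refer to constants depending only on $d$, unless stated otherwise.

An **atom** is a simple absorption-free algebra with between $2$ and $d$ elements. For a prime $p\le d$, the algebra $\mathbb Z_p$ with $w=x_1+\dots+x_n$ is an atom, and its proper subalgebras are singletons. These are the only abelian atoms. Indeed, in Theorem 2.1(3) cyclicity makes all the $\alpha_i$ equal, idempotence and $n\equiv1$ make them the identity, and simplicity then forces prime order.

A term has **linear part** $\sum\alpha_ix_i$ if it induces this operation on every $\mathbb Z_p$ with $p\le d$. For example,
$$
\mathsf m(x,y,z)=w(x,y,\dots,y,z)
$$
has linear part $x-y+z$.

**Lemma 2.2.** *There is a term $\mathsf a$ of some arity $r\ge3$, with $r\equiv1\pmod{d!}$ and linear part $x_1+\dots+x_r$, which witnesses every absorption in every algebra with at most $d$ elements.*

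*Proof.* Take a common witness $t$, and add dummy variables to make its arity $r=n^h$ with $h\ge1$. Substitute the $r$ cyclic shifts of $t$ into the complete $w$-tree of depth $h$. The result is again a witness. The coefficient of each variable is the sum of the coefficients of $t$, which is $1$. ∎

We fix $\mathsf a$ and $r$. The next three statements are forms of the known rectangularity properties of absorption-free algebras (cf. [BK17, Bra22]). We prove the versions that we use.

**Lemma 2.3.** *Let $B$ be absorption-free and $Q$ an atom. A subdirect subalgebra of $B\times Q$ is either $B\times Q$ or the graph of a homomorphism $B\to Q$.*

*Proof.* Lying in the same connected component is a congruence of $Q$. If it is equality, the relation is a graph. Otherwise the relation is linked, and Theorem 2.1(2) applies. ∎

**Lemma 2.4.** *Let $B$ and $C$ be absorption-free and $P$ a non-abelian atom. A surjective homomorphism $\varphi\colon B\times C\to P$ depends on only one argument.*

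*Proof.* Suppose that it depends on both. By Lemma 2.3, applied to $\{(b,\varphi(b,c))\}$ and to $\{(c,\varphi(b,c))\}$, all the maps $\varphi(b,-)$ and $\varphi(-,c)$ are surjective.

Call $(c,c')\in C^2$ *adjacent* to $b$ if $\varphi(b,c)=\varphi(b,c')$. Let $T\le C^2$ consist of the pairs adjacent to some $b$. Choose a minimal absorbing subalgebra $T_0$ of $T$, with witness $t$. The neighbours of $T_0$ form an absorbing subalgebra of $B$, so adjacency is subdirect in $T_0\times B$.

It is also linked. Let $b,b'$ have neighbours $\tau,\tau'\in T_0$, and let $\tau_0$ be any pair $(c,c)$. Then $t(\tau',\dots,\tau',\tau_0,\tau,\dots,\tau)\in T_0$ is adjacent to both
$$
t(b',\dots,b',b,b,\dots,b)\quad\text{and}\quad t(b',\dots,b',b',b,\dots,b).
$$
Varying the position of $\tau_0$ connects $b$ to $b'$. By Theorem 2.1(2), each pair in $T_0$ is adjacent to all of $B$.

Let $L\le P^2$ be the image of $B\times T$ under $(b,c,c')\mapsto(\varphi(b,c),\varphi(b,c'))$. The image of $B\times T_0$ is the diagonal, which therefore absorbs $L$. As $P^2$ is absorption-free, $L\ne P^2$, so $L$ is the diagonal by Lemma 2.3. Thus, in every quadruple
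$$
\big(\varphi(b,c),\ \varphi(b,c'),\ \varphi(b',c),\ \varphi(b',c')\big),
$$
equality of the first two entries implies equality of the last two. These quadruples form a subalgebra of $P^4$ containing all $(x,x,y,y)$ and all $(x,y,x,y)$. Hence $P$ is abelian, a contradiction. ∎

**Proposition 2.5.** *Let $Z\le B\times Q_1\times\dots\times Q_m$ be subdirect, where $B$ is absorption-free and the $Q_j$ are atoms.*

1. *For some $J$, the projection $Z\to B\times\prod_{j\in J}Q_j$ is an isomorphism. In particular, $Z$ is absorption-free.*
2. *If $B$ is trivial, then $Z$ is the product of its projections to the abelian and to the non-abelian coordinates.*
3. *If $B$ is trivial and all $Q_j$ are non-abelian, then each coordinate is obtained from a single coordinate in $J$ by an isomorphism. In particular, $Z$ contains every tuple whose restrictions to at most two coordinates extend to elements of $Z$.*

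*Proof.* Inspect the atoms in turn, abelian ones first. Put $j$ in $J$ if $Z$ projects onto the product of $B$, $Q_j$ and the atoms already selected. Otherwise, by Lemma 2.3, coordinate $j$ is a homomorphic function of $B$ and those atoms. This proves clause 1.

Now let $B$ be trivial. An unselected abelian coordinate depends only on abelian coordinates. An unselected non-abelian coordinate depends on a single selected coordinate, by Lemma 2.4, and the dependence is an isomorphism by simplicity. Clauses 2 and 3 follow. ∎

**Corollary 2.6.** *There is a term $\mathsf c(x,z_1,\dots,z_d)$ with linear part $x$ such that $\mathsf c(a,c_1,\dots,c_d)=c_1$ whenever $P=\{c_1,\dots,c_d\}$ is a non-abelian atom and $a\in P$.*

*Proof.* Evaluate all terms at all these tuples and at all non-constant tuples in the $\mathbb Z_p$. The result is a subdirect product of atoms. By Proposition 2.5(2), some term agrees with $x$ on the abelian coordinates and with $z_1$ on the others. ∎

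## 3 The cube closure

Let $E$ be a finite set, $k\ge2$ and $q\ge1$. A **box** is a subset $\prod_iE_i$ of $E^k$. A map of one or several $k$-tuples is **coordinatewise** if the $i$-th entry of its value depends only on $i$ and the $i$-th entries of its arguments. We identify $(E^k)^m$ with $(E^m)^k$, so that tupling is coordinatewise.

**Definition 3.1.** Consider a family $(x_S)_{S\subseteq M}$ in $E^k$, with $M$ finite. A direction $j\in M$ is **idle** on $I\subseteq[k]$ if $x_S|_I=x_{S\cup\{j\}}|_I$ for all $S$. The family is a **$q$-cube** if every $I$ with $|I|\le q$ has an idle direction. A set is **$q$-closed** if it contains the vertex $x_\emptyset$ of a $q$-cube whenever it contains all the other vertices. We write $\mathrm{cl}_qX$ for the least $q$-closed set containing $X$. ∎

Boxes and the empty set are $q$-closed, and $\mathrm{cl}_{q+1}X\subseteq\mathrm{cl}_qX$. A coordinatewise map defined on a box will be extended to $E^k$ in any coordinatewise way.

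**Lemma 3.2.**

1. *If $\varphi$ is coordinatewise, then $\varphi(\mathrm{cl}_qX_1,\dots,\mathrm{cl}_qX_m)\subseteq\mathrm{cl}_q\,\varphi(X_1,\dots,X_m)$.*
2. *If $b\in\mathrm{cl}_{q+m}X$ and $|J|\le m$, then $b\in\mathrm{cl}_q\{\,x\in X\mid x|_J=b|_J\,\}$.*
3. *If a box carries a coordinatewise Mal'cev operation $t$, then each subset closed under $t$ is $q$-closed.*

*Proof.* 1. A unary coordinatewise map sends $q$-cubes to $q$-cubes, so preimages of $q$-closed sets are $q$-closed. Apply this to one argument at a time.

2. The elements $b$ satisfying the conclusion include $X$, so it suffices to show that they form a $(q+m)$-closed set. Given a $(q+m)$-cube, let $M'$ be the set of directions idle on $J$. All vertices of the face $(x_S)_{S\subseteq M'}$ agree on $J$. This face is a $q$-cube, since a direction idle on $I\cup J$ belongs to $M'$. Hence the conclusion passes from the other vertices to $x_\emptyset$.

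3. We use the strong cube terms of [Opr16]. We define a term $s_M$ in the vertices other than $x_\emptyset$, which agrees with $x_\emptyset$ on every coordinate that has an idle direction. Put $s_{\{j\}}=x_{\{j\}}$. For larger $M$, fix $j\in M$ and put
$$
s_M=t\big(s_{M\setminus j}(x_S)_S,\ \ s_{M\setminus j}(x_{S\cup\{j\}})_S,\ \ x_{\{j\}}\big).
$$
Where $j$ is idle, the first two arguments agree, and the value is that of $x_{\{j\}}$, hence of $x_\emptyset$. Where another direction is idle, the value is that of $t(x_\emptyset,x_{\{j\}},x_{\{j\}})=x_\emptyset$, by induction. ∎

The next lemma is the source of the logarithm. It makes no assumption on the identities satisfied by the operations.

**Lemma 3.3.** *Let $\Phi$ be a set of coordinatewise operations on $E^k$, and let $X\subseteq E^k$. Every element generated from $X$ by $\Phi$ belongs to $\mathrm{cl}_qY$, where $Y$ is the set of values at $X$ of $\Phi$-terms of depth $O(\log k)$. The implied constant depends only on $|E|$ and $q$.*

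*Proof.* Put $L=|E|^{q|E|}$ and $h=\lfloor qL^2\ln k\rfloor+1$, and let $Y$ consist of the values of terms of depth less than $Lh$. We regard a term as a tree with leaves labelled in $X$, and argue by induction on its size.

Suppose that the term has a path of $Lh$ edges. Each edge determines a coordinatewise map $E^k\to E^k$: take the operation at its upper end, and fix the other arguments at their values. Divide the path into $h$ blocks of $L$ edges.

Let $g_1,\dots,g_L$ be the maps of one block, from bottom to top, and let $I\subseteq[k]$ have size $\min(q,k)$. There are at most $L$ coordinatewise self-maps of $E^I$. Hence, for some $0\le a<a'\le L$, the composites $g_a\cdots g_1$ and $g_{a'}\cdots g_1$ agree on $E^I$. Cutting out edges $a+1,\dots,a'$, with their side branches, does not change the map that the block induces on $E^I$. We say that this cut *serves* $I$.

A block has at most $L^2$ cuts. Going through the blocks in turn, choose in each a cut that serves at least a fraction $1/L^2$ of the sets $I$ not yet served. Since $k^q(1-1/L^2)^h<1$, every $I$ is eventually served.

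For $S\subseteq[h]$, let $x_S$ be the value of the term after making the chosen cuts in the blocks belonging to $S$. This is a $q$-cube. Its vertices other than $x_\emptyset$ are values of smaller terms, so $x_\emptyset\in\mathrm{cl}_qY$. ∎

We also need a version of Baker–Pixley interpolation.

**Lemma 3.4.** *Let $\varphi$ be an $m$-ary coordinatewise operation on a box $\prod E_i$, with $m\ge2$. Let $G_i\subseteq E_i$ be such that $\varphi_i$ takes a value in $G_i$ whenever at most one argument is outside $G_i$. Suppose that*
$$
X\subseteq\textstyle\prod E_i,\qquad b\in\mathrm{cl}_{q+m}X\cap\prod G_i,\qquad\varphi(b,\dots,b)=b.
$$
*Then $b\in\mathrm{cl}_q(Y\cap\prod G_i)$, where $Y$ is the set of values at $X$ of $\varphi$-terms of depth $O(m\log k)$.*

*Proof.* Let $Y_{N,J}$ consist of the values $y$ of depth at most $N$ with $y_i\in G_i$ for all $i\in J$. If $|J|\le m$, then $b\in\mathrm{cl}_qY_{0,J}$ by Lemma 3.2(2). Otherwise, partition $J$ into parts $J_1,\dots,J_m$ of size at least $|J|/2m$. Then
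$$
\varphi(Y_{N,J\setminus J_1},\dots,Y_{N,J\setminus J_m})\subseteq Y_{N+1,J}.
$$
By Lemma 3.2(1), if $b$ lies in the closure of each $Y_{N,J\setminus J_j}$, then it lies in that of $Y_{N+1,J}$. Starting from $J=[k]$, this recursion has depth $O(m\log k)$. ∎

## 4 Frames and terms of logarithmic depth

Fix an algebra $A=(D,w)$ with $|D|\le d$. For $X\subseteq A^k$, write $\langle X\rangle$ for the subalgebra generated by $X$, and $X^{(N)}$ for the set of values at $X$ of terms of depth at most $N$.

Let $\mathbb T$ be the following rooted tree, whose leaves are at level $3d$. Its other nodes, at levels congruent to $0$, $1$ and $2$ modulo $3$, are called **absorption**, **branching** and **linear** nodes respectively. A branching node has $d$ children, and an absorption or linear node has one. We write $\Lambda_u$ for the set of leaves below $u$.

**Definition 4.1.** A **frame** assigns a subalgebra $C^u\le A$ to each node $u$ of $\mathbb T$. Leaves receive singletons, and the following conditions hold.

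- **(A)** At an absorption node $u$, the algebra of the child absorbs $C^u$.
- **(B)** At a branching node $u$, there is a possibly empty family of homomorphisms from $C^u$ to non-abelian atoms. The algebra of each child is a fibre of the tupling of this family. Each member of the family is surjective on the union of the algebras of the children.
- **(L)** At a linear node $u$, the algebra of the child is a fibre of a homomorphism from $C^u$ to a possibly empty product of abelian atoms. ∎

For the rest of this section we fix $k$ frames $(C^u_i)_u$, $i\in[k]$, and write $C^u=\prod_iC^u_i$. At a leaf $\lambda$ this box consists of one tuple, which we denote by $b^\lambda$.

**Theorem 4.2.** *If $X\subseteq C^{\mathrm{root}}$ and every $b^\lambda$ belongs to $\langle X\rangle$, then every $b^\lambda$ belongs to $X^{(O(\log k))}$.*

We prove this by moving down the tree one edge at a time. Recall that $r$ is the arity of $\mathsf a$.

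**Proposition 4.3.** *Let $u'$ be a child of $u$, let $1\le q\le3dr$, and let $X\subseteq C^u$. Suppose that $b^\lambda\in\mathrm{cl}_{q+r}X$ for all $\lambda\in\Lambda_u$. Then*
$$
b^\lambda\in\mathrm{cl}_q\big(X^{(O(\log k))}\cap C^{u'}\big)\qquad\text{for all }\lambda\in\Lambda_{u'}.
$$

*Proof of Theorem 4.2.* By Lemma 3.3, every $b^\lambda$ lies in $\mathrm{cl}_{3dr+1}X^{(O(\log k))}$. Applying Proposition 4.3 along the $3d$ edges leading to $\lambda$, we obtain
$$
b^\lambda\in\mathrm{cl}_1\big(X^{(O(\log k))}\cap\{b^\lambda\}\big).
$$
The empty set is closed, so this intersection is nonempty. ∎

At an absorption node, Proposition 4.3 is Lemma 3.4 with $\varphi=\mathsf a$, $E_i=C^u_i$ and $G_i=C^{u'}_i$. We treat the other two cases in turn. Write $\Lambda=\Lambda_u$ and $\bar b=(b^\lambda)_{\lambda\in\Lambda}$. By Lemma 3.2(1), $\bar b\in\mathrm{cl}_{q+r}(X^\Lambda)$.

### 4.1 Branching nodes

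We construct an operation on $\Lambda$-tuples that behaves like a majority operation at $\bar b$.

A **test** consists of a coordinate $i$, a homomorphism $\varphi\colon C^u_i\to P$ from the family in (B), and a triple in $(P^\Lambda)^3$ of which at least two members equal $\varphi(\bar b_i)$. Let $F$ be the algebra of term operations of $A$ in three blocks of variables, each indexed by $\Lambda$. An element of $F$ can be evaluated at $(\bar b,\bar b,\bar b)$, and also at any test.

**Lemma 4.4.** *For each $\lambda\in\Lambda$ there is $t_\lambda\in F$ such that $t_\lambda(\bar b,\bar b,\bar b)=b^\lambda$ and $t_\lambda$ has the value $\varphi(b^\lambda_i)$ at every test.*

*Proof.* Let $u=u_0,u_1,\dots,u_h=\lambda$ be the path to $\lambda$, and put
$$
F_j=\{\,t\in F\mid t(\bar b,\bar b,\bar b)\in C^{u_j}\,\}.
$$
This subalgebra contains the variables indexed by leaves below $u_j$.

Fix a test with atom $P$. We claim that the image of $F_j$ in $P$ is either $P$ or a singleton. The image of $F_0=F$ is $P$, by (B). For the inductive step we may assume that the image of $F_j$ is $P$.

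If $u_j$ is an absorption node, then $F_{j+1}$ absorbs $F_j$, with witness $\mathsf a$. Its image absorbs $P$ and so equals $P$.

Otherwise, $F_{j+1}$ is a fibre of a homomorphism $\psi$ from $F_j$ to a product of atoms, obtained from (B) or (L) in all $k$ frames. Each component of $\psi$ is surjective or constant. In case (B) this holds because $F_j$ contains the variables just mentioned. In case (L) it holds because the proper subalgebras of $\mathbb Z_p$ are singletons. Thus $\psi(F_j)$ is absorption-free, by Proposition 2.5(1). The claim follows from Lemma 2.3, applied to the image of $F_j$ in $\psi(F_j)\times P$.

Now evaluate $F_h$ at all tests simultaneously. Apart from constant coordinates, the image is a subdirect product of non-abelian atoms. Given two tests, one of the three blocks is correct in both. The variable with index $\lambda$ in that block belongs to $F_h$ and has the required value at both tests. Proposition 2.5(3) therefore provides $t_\lambda$. ∎

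The $t_\lambda$ have boundedly many variables, so they can be represented by terms of bounded depth. Together they form a ternary coordinatewise operation on $\prod_i(C^u_i)^\Lambda$ that fixes $\bar b$. This operation satisfies the hypothesis of Lemma 3.4 with
$$
G_i=\{\,\bar x\in(C^u_i)^\Lambda\mid\varphi(\bar x)=\varphi(\bar b_i)\text{ for every }\varphi\text{ in the family of the }i\text{-th frame}\,\}.
$$
Apply that lemma to $X^\Lambda$ and project to a component $\lambda\in\Lambda_{u'}$. This projection sends $\prod G_i$ into $C^{u'}$, which proves Proposition 4.3 for branching nodes.

### 4.2 Linear nodes

Fix $\lambda\in\Lambda$ and put $b=b^\lambda$. We first use the lower part of the frames to build a term that returns to $b$ from anywhere.

**Lemma 4.5.** *There is a term $\nu(x,y,\bar z)$ of bounded size, where $\bar z=(z_\mu)_{\mu\in\Lambda}$, with linear part $x-y+z_\lambda$ and such that $\nu(a,a,\bar b)=b$ for all $a\in C^u$.*

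*Proof.* Along the path $u=u_0,\dots,u_h=\lambda$ we define terms $\nu_j$ with this linear part and with $\nu_j(a,a,\bar b)\in C^{u_j}$. Put $\nu_0=\mathsf m(x,y,z_\lambda)$ and
$$
\nu_{j+1}=\begin{cases}
\mathsf a(\nu_j,z_\lambda,\dots,z_\lambda)&\text{if }u_j\text{ is an absorption node},\\
\mathsf c(\nu_j,z_\lambda,z_{\lambda_2},\dots,z_{\lambda_d})&\text{if }u_j\text{ is a branching node},\\
\mathsf m\big(\nu_j(x,y,\bar z),\nu_j(y,y,\bar z),z_\lambda\big)&\text{if }u_j\text{ is a linear node}.
\end{cases}
$$
In the second case, $\lambda_2,\dots,\lambda_d$ are leaves chosen one below each of the other children of $u_j$. Both properties are preserved: by Lemma 2.2 in the first case, by Corollary 2.6 in the second, and because $\mathsf m$ is $x-y+z$ on abelian atoms in the third. Take $\nu=\nu_h$. ∎

Let $\ell$ be the coordinatewise homomorphism on $C^u$ given by (L), and write $x\sim y$ if $\ell(x)=\ell(y)$. Then $C^{u'}$ is the $\sim$-class of $b$. Let $B_i$ be the $i$-th projection of $\langle X\rangle$, and put $B=\prod B_i$. This box contains all components of $\bar b$.

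After replacing $X$ by $X^{(O(\log k))}$, we may assume that
$$
X\text{ projects onto each }B_i\qquad\text{and}\qquad\ell(X)=\ell(\langle X\rangle).\tag{1}
$$
For the first property, depth $d$ suffices. For the second, fix $x_*\in X$. Then $\ell(\langle X\rangle)$ is a coset of the group generated by the differences $\ell(x)-\ell(x_*)$, $x\in X$. This group has order at most $d^k$ and exponent dividing $d!$, so each of its elements is a sum of $O(k)$ such differences. A balanced tree of the operation $\mathsf m(-,x_*,-)$ forms that sum in depth $O(\log k)$.

By Lemma 3.2(1) and (3), $\ell(b)\in\ell(X)$. Choose $x_0\in X$ with $x_0\sim b$.

**Step 1: a Mal'cev retract.** Let $\Gamma$ be the monoid of self-maps of $B$ generated by
$$
x\mapsto\mathsf m(x,y,y)\quad\text{and}\quad x\mapsto\mathsf m(y,y,x)\qquad(y\in X).
$$
Its members are coordinatewise and map each $\sim$-class into itself. Choose $e\in\Gamma$ with the smallest image. Passing to a power, assume that $e\circ e=e$. Put $U=e(B)=\prod U_i$ and $\mathsf m_0=e\circ\mathsf m$.

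By minimality, $e\circ g$ permutes $U$ for every $g\in\Gamma$. By (1), every element of $U_i$ is the $i$-th entry of a member of $X$. Hence, for each $y\in U$, the maps $\alpha_y=\mathsf m_0(-,y,y)$ and $\beta_y=\mathsf m_0(y,y,-)$ permute every $U_i$. They also fix $y$. Consequently
$$
\mathsf m_1(x,y,z)=\mathsf m_0\big(\alpha_y^{d!-1}(x),\ y,\ \beta_y^{d!-1}(z)\big)
$$
is a Mal'cev operation on $U$. This formula is an expression of bounded size in $w$ and $e$. It is defined on all of $B$, and there $\ell(\mathsf m_1(x,y,z))=\ell(x)-\ell(y)+\ell(z)$.

**Step 2: the cost of $e$.** The map $e$ may be a very long composite, but it is cheap up to closure. Call $z\in B$ **$N$-good** if
$$
z\in\mathrm{cl}_q\{\,x\in X^{(N)}\mid x\sim z\,\}.
$$
Elements of $X^{(N)}$ are $N$-good. By Lemma 3.2(1), $w$ sends $N$-good elements to an $(N+1)$-good element. For $x\in X^{(N)}$, Lemma 3.3 applied to the generators of $\Gamma$ shows that $e(x)$ is $(N+O(\log k))$-good, since each generator preserves $\sim$-classes and adds one to the depth. By Lemma 3.2(1), the same then holds for $e(z)$ whenever $z$ is $N$-good.

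We say **good** for $O(\log k)$-good; the constant will be enlarged only boundedly many times. We have the following rules.

- **(i)** An expression of bounded size in $w$ and $e$ sends good elements to good elements.
- **(ii)** If $z$ lies in the $q$-closure of a set of good elements equivalent to $z$, then $z$ is good.

Our goal is to show that $b$ is good.

**Step 3: $e(b)$ is good.** Let $H\subseteq U$ be generated from $e(X)$ by $\mathsf m_0$. It is closed under $\mathsf m_1$, so $e(b)\in H$ by Lemma 3.2(1) and (3). In the manner of Schreier's lemma, let $\Theta\subseteq H^2$ be generated by $\mathsf m_0$ from the pairs
$$
\big(e(x),e(x')\big)\ \text{ with }x'\sim x,\qquad
\big(\mathsf m_0(e(x),e(y),e(z)),\,e(x')\big)\ \text{ with }x'\sim\mathsf m(x,y,z),
$$
where $x,y,z,x'\in X$. Then $\Theta$ is a reflexive compatible relation on $(H,\mathsf m_0)$, which has a Mal'cev term. It is therefore a congruence, and it is contained in $\sim$. By (1) and induction on terms, every element of $H$ is $\Theta$-related to an element of $e(X)$. Using a pair of the first kind, we get $(e(b),e(x_0))\in\Theta$.

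Put $\Pi_N=\{(x,x')\in X^{(N)}\times X^{(N)}\mid x\sim x'\}$. By (i), each generating pair of $\Theta$ consists of two equivalent good elements. By Lemma 3.2(1), it lies in $\mathrm{cl}_q\Pi_{O(\log k)}$.

Every pair in $\Theta$ is obtained from the generating pairs by $w$ and by the maps $(g,g)$, where $g$ is a generator of $\Gamma$. These operations send $\Pi_N$ into $\Pi_{N+1}$. Lemmas 3.3 and 3.2(1) thus give $\Theta\subseteq\mathrm{cl}_q\Pi_N$ for some $N=O(\log k)$. Hence
$$
e(b)=\mathsf m_1\big(e(b),e(x_0),e(x_0)\big)\in\mathrm{cl}_q\{\,\mathsf m_1(x,x',e(x_0))\mid(x,x')\in\Pi_N\,\}.
$$
The elements listed on the right are good by (i), and they are equivalent to $x_0\sim e(b)$. So $e(b)$ is good by (ii).

**Step 4: $b$ is good.** The map $(x,\bar z)\mapsto\nu(x,e(z_\lambda),\bar z)$ is coordinatewise. By Lemma 4.5, Step 3 and Lemma 3.2(1),
$$
b=\nu\big(e(b),e(b),\bar b\big)\in\mathrm{cl}_q\{\,\nu(x,e(z_\lambda),\bar z)\mid x\in X^{(O(\log k))},\ x\sim b,\ \bar z\in X^\Lambda\,\}.
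$$
Each element listed on the right is good by (i), and its image under $\ell$ is $\ell(x)-\ell(z_\lambda)+\ell(z_\lambda)=\ell(b)$. So $b$ is good by (ii). This completes the proof of Proposition 4.3. ∎

## 5 The algorithm

We now construct frames whose leaves are solutions of the closed instance.

*Proof of Theorem 1.4.* By Theorem 2.1(1), $(D,g)$ has a cyclic term $w$ of arity $n$. There are finitely many possibilities for $(D,g)$, so its depth is bounded. It therefore suffices to bound depths in $A=(D,w)$. By repeating variables, we may assume that all constraints have arity $k$.

Let $W\subseteq A^V$ be the solution set of the instance in which each relation $R$ is replaced by $\langle R\rangle$, with $\langle\emptyset\rangle=\emptyset$. The $w$-invariant relations of arity at most $k$ form a finite language with a Siggers polymorphism, so their CSP is in P [Bul17, Zhu20]. They include all subalgebras of $A$, and in particular all singletons. Thus, for any box of subalgebras, we can compute in polynomial time the unary and binary projections of its intersection with $W$, and we can find an element of this intersection if there is one.

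Call such a box $\prod_vC_v$ **tight** if its intersection with $W$ projects onto every $C_v$.

*The root.* If $W$ is empty, report that there is no solution. Otherwise, delete from each constraint relation the tuples having an entry outside the corresponding unary projection of $W$. Recompute $W$, and repeat until nothing changes. No solution of the input is lost. If we have not stopped, the projections of $W$ form a tight box that contains all remaining constraint tuples. Assign this box to the root.

Given a tight box at an absorption node, we construct the next three levels as follows.

*The absorption step.* While some $C_v$ has a proper absorbing subalgebra, replace $C_v$ by it. Then replace all sides of the box by the projections of its intersection with $W$. The new intersection is nonempty and absorbs the old one, so each new side absorbs the old side. We end with a tight box $\prod C_v$ whose sides are absorption-free, and (A) holds by transitivity. Put $W'=W\cap\prod C_v$.

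*The branching step.* Consider the quotient maps of all the $C_v$ by all their maximal proper congruences. Their codomains are atoms, and the image $Z$ of $W'$ in the product of these atoms is subdirect. By Proposition 2.5(3), the projection of $Z$ to the non-abelian coordinates contains $d$ points, not necessarily distinct, which together take every value in every coordinate. These points can be computed from the binary projections. Their fibres are $d$ boxes that meet $W'$ and satisfy (B).

*The linear step.* In each of these boxes choose $s\in W'$. Let $C'_v$ consist of the elements of $C_v$ that agree with $s(v)$ under all the quotient maps of $C_v$. The abelian quotient maps witness (L). Moreover, $|C'_v|<|C_v|$ unless $C_v$ is a singleton.

To continue, we must check that $\prod C'_v$ is tight. Fix $v$ and $a\in C'_v$, and let $\bar C$ be the image of $C_v$ in the product of its own atoms. By Proposition 2.5(1), a projection identifies $Z$ with $\bar C\times Z'$, where $Z'$ is a product of some of the other atoms.

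The image of $W'$ in $C_v\times Z'$ is subdirect. Suppose that it is not linked. Its connected components then give homomorphisms from $C_v$ and from $Z'$ onto a common nontrivial algebra, which agree on $W'$. Passing to a quotient, we may take this algebra to be simple. The homomorphism from $C_v$ then factors through $\bar C$, contradicting $Z\cong\bar C\times Z'$.

By Theorem 2.1(2), the image is therefore all of $C_v\times Z'$. So some $s'\in W'$ has $s'(v)=a$ and the same image in $Z'$ as $s$. It then has the same image in $Z$ as $s$, and so it lies in the new box. This proves tightness.

After $d$ rounds all sides are singletons. We have built a frame for each variable in polynomial time, and the box at each leaf is an element of $W$. Return any one of these elements. For a constraint $(\mathbf x,R)$, apply Theorem 4.2 to the frames of the variables in $\mathbf x$, taking for $X$ the remaining tuples of $R$. It gives the required depth bound. ∎

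## 6 Approximating the TVCSP

### 6.1 The approximation theorem

For $t<\infty$, write $\rho^{t}=\{x\mid\rho(x)\le t\}$. By the definition of subtraction,
$$
\mathcal S(I)(s)\le t\iff s(\mathbf x)\in\rho^{t+a}\ \text{ for every constraint }(\mathbf x,a,\rho).\tag{2}
$$
An operation $f$ of finite defect maps tuples from $\rho^t$ into $\rho^{t+\delta(f)}$. Defects are subadditive under composition (cf. [FIK21, Proposition 4.1]), so an $f$-term of depth $N$ has defect at most $N\delta(f)$.

**Lemma 6.1.** *Let $|D|=d$, and let $f$ be an operation on $D$ of finite defect. There are a retraction $h$ of $D$ onto a subset $D'$ and an operation $g$ on $D$, obtained by following $f$ with a unary map, such that $g$ has image $D'$, $g$ is idempotent on $D'$, and $\delta(g),\delta(h)\le2\,d!\,\delta(f)$.*

*Proof.* Let $u(x)=f(x,\dots,x)$. Take $h=u^{d!}$, which satisfies $h\circ h=h$, and $g=u^{2\,d!-1}\circ f$. ∎

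*Proof of Theorem 1.3(1).* Apply Lemma 6.1 to a Siggers operation of least defect. Then $g$ restricts to an idempotent Siggers operation on $D'$.

If $\mathcal O(I)=\infty$, any assignment will do. Otherwise $\mathcal O(I)$ is $-\infty$ or one of the polynomially many finite numbers $\rho(y)-a$ arising from the constraints. For each such candidate $t$, run the algorithm of Theorem 1.4 on the CSP instance over $D'$ with constraints $(\mathbf x,h(\rho^{t+a}))$. Return the cheapest assignment found, or an arbitrary one if none is found.

For $t=\mathcal O(I)$ this CSP instance is satisfiable: by (2), an optimal assignment followed by $h$ solves it. So the algorithm returns some $s$. Each $s(\mathbf x)$ is obtained from tuples of $\rho^{t+a}$ by $h$ and a $g$-term of depth at most $K\log k$. By (2),
$$
\mathcal S(I)(s)\le\mathcal O(I)+2\,d!\,(1+K\log k)\,\mathrm{sig}(\mathcal D).\qquad∎
$$

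For hardness we use promise CSPs. Let $\mathbf A\to\mathbf B$ be finite relational structures. The problem $\mathrm{PCSP}(\mathbf A,\mathbf B)$ is to distinguish structures that map homomorphically to $\mathbf A$ from those that do not map to $\mathbf B$. Its polymorphisms are the homomorphisms $\mathbf A^m\to\mathbf B$.

**Theorem 6.2** ([BBKO21, Sections 5 and 6], building on [DRS05, AGH17]). *$\mathrm{PCSP}(\mathbf A,\mathbf B)$ is NP-hard in each of the following cases.*

1. *No polymorphism satisfies the Olšák identities $o(x,x,y,y,y,x)=o(x,y,x,y,x,y)=o(y,x,x,x,y,y)$.*
2. *No polymorphism is constant, and there is a uniform bound on the number of variables on which a polymorphism depends.*

**Lemma 6.3.** *For each language $\mathcal D$ and real $\varepsilon\ge0$, there is a promise CSP whose polymorphisms are exactly the operations of defect at most $\varepsilon$. If it is NP-hard, then $\mathrm{TVCSP}(\mathcal D)$ is NP-hard within $\varepsilon$.*

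*Proof.* Take a relation symbol for each $\rho\in\mathcal D$ and each value $t<\infty$ of $\rho$. Interpret it on $D$ as $\rho^t$ in $\mathbf A$ and as $\rho^{t+\varepsilon}$ in $\mathbf B$. The polymorphisms are as stated. Given an input structure, turn each tuple $\mathbf x$ of this symbol into the constraint $(\mathbf x,t,\rho)$. By (2), the input maps to $\mathbf A$ exactly when $\mathcal O(I)\le0$, and to $\mathbf B$ exactly when $\mathcal O(I)\le\varepsilon$. ∎

*Proof of Theorem 1.3(2).* Suppose that an Olšák operation has defect at most $\varepsilon$, and apply Lemma 6.1 to it. The algebra $(D',g)$ is idempotent and satisfies the Olšák identities, so it is Taylor. By Theorem 2.1(1) it has a Siggers term, whose depth is bounded in terms of $d$. Precomposing every argument with $h$ gives a Siggers operation on $D$ of defect at most $C'\varepsilon$, where $C'>0$ depends only on $d$.

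Hence no Olšák operation has defect at most $\varepsilon$ when $\varepsilon<\mathrm{sig}(\mathcal D)/C'$. Now apply Lemma 6.3 and Theorem 6.2(1). ∎

### 6.2 Optimality and instability

We first show that the logarithm in Theorem 1.3 is necessary on every domain.

**Proposition 6.4.** *For all $d\ge2$ and $k\ge3$ there is a language $\mathcal D$ of arity $k$ on $d$ elements such that $\mathrm{sig}(\mathcal D)\le2$ and $\mathrm{TVCSP}(\mathcal D)$ is NP-hard within every $\varepsilon$ with $0\le\varepsilon<\log k$.*

*Proof.* For $d=2$ take $\mathcal H_k$ from Example 1.2. An operation of finite defect is an idempotent $\wedge$-homomorphism, and hence the conjunction of a nonempty set of variables. A conjunction of at least $k$ variables can produce the zero tuple from tuples with one zero each, so its defect is at least $\log k$. Thus the operations of defect at most $\varepsilon$ are non-constant and depend on fewer than $k$ variables. Lemma 6.3 and Theorem 6.2(2) apply.

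For larger $d$, give the value $\infty$ to every tuple involving a new element. Optimal values are unchanged. The 4-ary conjunction, precomposed with a retraction onto $\{0,1\}$, is Siggers and still has defect at most $2$. ∎

Finally, one might hope to prove Theorem 1.3(1) by perturbing the language slightly until its Siggers defect vanishes. This is impossible in general.

**Proposition 6.5.** *There are languages $\mathcal D_k$ of arity $k\ge3$ on a six-element set with the following properties. The numbers $\mathrm{sig}(\mathcal D_k)$ are bounded independently of $k$. If a language of Siggers defect $0$ is obtained from $\mathcal D_k$ by changing each finite value by at most $\eta$ and keeping the infinite values, then $\eta\ge(2^{k-1}-1)/2$.*

*Proof.* On $D=\mathbb Z/5\cup\{\bot\}$ define $a\cdot a=a$ and $a\cdot(a+1)=(a+1)\cdot a=a+1$ for $a\in\mathbb Z/5$, and let all other products be $\bot$. Put $T=2^{k-1}-1$ and
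$$
x_t=\big(\lfloor t/2^i\rfloor\bmod5\big)_{0\le i\le k-2}\qquad(0\le t\le T).
$$
Then $x_t\cdot x_{t+1}=x_{t+1}$. If $t'\ge t+2$, take the largest $i$ with $\lfloor t'/2^i\rfloor-\lfloor t/2^i\rfloor\ge2$. This difference is $2$ or $3$, so $x_t\cdot x_{t'}$ has an entry $\bot$.

Define $\rho$ on $D^k$ by $\rho(x_t,0)=0$ and $\rho(x_t,1)=t$, with value $0$ on tuples containing $\bot$ and $\infty$ elsewhere. Let $\mathcal D_k$ consist of $\rho$ and four relations: $\{0\}$, $\{1\}$, the graph of $\max$ on $\{0,1\}$, and the graph of the shift $a\mapsto a+1$ fixing $\bot$.

The product preserves the four relations and has defect at most $1$. Being idempotent and commutative, it generates a Siggers operation by Theorem 2.1(1), through a term that does not depend on $k$. This bounds $\mathrm{sig}(\mathcal D_k)$.

Let $f$ be a Siggers operation of defect $0$ for a perturbed language, in which $\rho$ has become $\rho'$. It preserves the four relations, so on $\{0,1\}$ it is a disjunction. This disjunction involves at least two variables, because no projection is Siggers. Identifying variables, we obtain a binary operation $g$ of defect $0$ that equals $\max$ on $\{0,1\}$. Since $g$ commutes with the shift,
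$$
g\big((x_t,1),(x_{t+1},0)\big)=(x_{t+1},1).
$$
By induction, $\rho'(x_t,1)\le\eta$ for all $t$. As $\rho'(x_T,1)\ge T-\eta$, we conclude that $\eta\ge T/2$. ∎

## References

[AGH17] P. Austrin, V. Guruswami, J. Håstad. (2+ε)-Sat is NP-hard. *SIAM J. Comput.* 46, 2017.

[AMO18] E. Aichinger, N. Mudrinski, J. Opršal. Complexity of term representations of finitary functions. *Internat. J. Algebra Comput.* 28, 2018. arXiv:1709.01759.

[BBKO21] L. Barto, J. Bulín, A. Krokhin, J. Opršal. Algebraic approach to promise constraint satisfaction. *J. ACM* 68, 2021. arXiv:1811.00970.

[BBKVZ24] L. Barto, S. Butti, A. Kazda, C. Viola, S. Živný. The rise of plurimorphisms: algebraic approach to approximation. arXiv:2401.15186.

[BK12] L. Barto, M. Kozik. Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. *Log. Methods Comput. Sci.* 8, 2012.

[BK14] L. Barto, M. Kozik. Constraint satisfaction problems solvable by local consistency methods. *J. ACM* 61, 2014.

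[BK17] L. Barto, M. Kozik. Absorption in universal algebra and CSP. *Dagstuhl Follow-Ups* 7, 2017.

[BKS15] L. Barto, M. Kozik, D. Stanovský. Mal'tsev conditions, lack of absorption, and solvability. *Algebra Universalis* 74, 2015.

[Bod26] M. Bodirsky. Taylor CSPs are FPT when parameterized by domain size. arXiv:2612.43838.

[BP75] K. Baker, A. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Math. Z.* 143, 1975.

[BR15] J. Brown-Cohen, P. Raghavendra. Combinatorial optimization algorithms via polymorphisms. arXiv:1501.01598.

[Bra22] Z. Brady. Notes on CSPs and polymorphisms. arXiv:2210.07383.

[Bul17] A. Bulatov. A dichotomy theorem for nonuniform CSPs. *FOCS*, 2017.

[DRS05] I. Dinur, O. Regev, C. Smyth. The hardness of 3-uniform hypergraph coloring. *Combinatorica* 25, 2005.

[FIK21] S. Fujii, Y. Iwamasa, K. Kimura. Quantaloidal approach to constraint satisfaction. *ACT*, 2021. arXiv:2107.01778.

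[HM88] D. Hobby, R. McKenzie. *The Structure of Finite Algebras.* Contemp. Math. 76, AMS, 1988.

[HMV17] R. Horčík, T. Moraschini, A. Vidal. An algebraic approach to valued constraint satisfaction. *CSL*, 2017.

[KMM14] K. Kearnes, P. Marković, R. McKenzie. Optimal strong Mal'cev conditions for omitting type 1 in locally finite varieties. *Algebra Universalis* 72, 2014.

[Opr16] J. Opršal. A relational description of higher commutators in Mal'cev varieties. *Algebra Universalis* 76, 2016.

[Sig10] M. Siggers. A strong Mal'cev condition for locally finite varieties omitting the unary type. *Algebra Universalis* 64, 2010.

[Zhu20] D. Zhuk. A proof of the CSP dichotomy conjecture. *J. ACM* 67, 2020.

[Zhu21] D. Zhuk. Strong subalgebras and the constraint satisfaction problem. *J. Mult.-Valued Logic Soft Comput.* 36, 2021.
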